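# Water-Level Conditions for Convergent Spectrum Balancing in Vectoring xDSL Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study projected gradient spectrum balancing in digital subscriber line (DSL) networks where linear precoding (Vectoring) couples the power constraints of different lines. Wolkerstorfer and Mecklenbräuker stated that this algorithm converges to a unique variational equilibrium if the normalized interference gains at every receiver sum to less than one. We show that uniqueness can fail for two lines with arbitrarily small sums, and we prove conditions that do suffice.**

**The main condition rescales the gains by the water levels of a single equilibrium. If the resulting row sums and weighted column sums are below 9/10, that equilibrium is unique and attracts the algorithm from every feasible start, at a geometric rate for small constant steps. This holds for arbitrary precoders and inter-user, inter-carrier, and self-interference, and the constant cannot be raised above 0.93. For co-channel residual crosstalk within groups of $N$ lines with equal symbol rates, we deduce a test that involves neither noise nor power limits and whose threshold has the optimal order $1/\sqrt N$. Finally, the original row-sum statement becomes true, even under asynchronous updates, when one is replaced by an explicit precoder-dependent threshold. This last threshold is exponentially small in the number of variables per group.**

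## I. Introduction

Downstream Vectoring spreads each user's signal over all lines of a group. The spectral mask and the aggregate transmit power (ATP) limit of one line therefore constrain all users of that group. Residual crosstalk and inter-carrier interference (ICI) remain, and their coefficients are often unknown. For this setting Wolkerstorfer and Mecklenbräuker [1] formulated a variational inequality (VI) and proposed a projected gradient algorithm that needs only noise measurements and always stays feasible. Their main result [1, Thm. 1] asserts convergence to a unique solution under a row-sum condition on the interference gains.

Conditions on the gains alone are well established for *decoupled* constraints. Examples are the analyses of iterative waterfilling in [2]–[5], and gradient projection for the same setting is treated in [6]. These analyses exploit the waterfilling structure of a user's own constraint set, which precoding destroys. The heuristics in [7] handle precoding, but without a convergence analysis.

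To our knowledge, the best valid guarantees under *general linear* constraints are those of Pang et al. [8] and Scutari et al. [9]. They bound the Jacobian of the game over the whole feasible set to obtain strong monotonicity or a related P-property. Each interference gain is thereby multiplied by a ratio of peak received power to background noise. The tolerated interference thus shrinks with the signal-to-noise ratio (SNR), which is typically very high in DSL. We replace this ratio by a ratio of equilibrium water levels, and we do not need monotonicity.

Sections II and III recall the model and the algorithm. Section IV contains a) a counterexample to [1, Thm. 1], which shows that a stronger or different hypothesis is unavoidable; b) our main result, Theorem 1, on uniqueness and convergence with a rate under water-level conditions; c) two tests that can be checked without knowing a solution; and d) Theorem 2, which restores the row-sum statement with a small precoder-dependent threshold. Section V shows that the constant in Theorem 1 is optimal to within 0.15 dB and that the test for imperfect Vectoring has the optimal order. It also gives a network that is covered although its game is not monotone.

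## II. System Model

We use the model of [1] with a single index $i=(u,c)$ for user $u$ and carrier $c$. Let $p_i$ be the allocated power and $w_i=r^u/\log 2>0$, where $r^u$ is the effective symbol rate. Let $\sigma_i>0$ be the background noise and $G_{ij}\ge0$ the interference gain from variable $j$ to variable $i$. Both are divided by the victim's direct gain and multiplied by its SNR gap. The matrix $G$ may contain ICI and self-interference, including diagonal entries. The normalized received power is

$$x(p):=\sigma+p+Gp. \tag{1}$$

On carrier $c$, the nonnegative matrix $B_c$ holds the precoder power gains $B_c^{(u,j)}$ of a group. Line $u$ must satisfy

$$\sum_j B_c^{(u,j)}p_c^j\le\hat p_c^u\quad\text{for all }c,\qquad \sum_c\sum_j B_c^{(u,j)}p_c^j\le\hat P^u. \tag{2}$$

Stacking these mask rows and ATP rows gives

$$\mathcal Q:=\{p\ge0: Bp\le q\}, \tag{3}$$

where $B\ge0$ has no zero column and $q>0$. Inequalities between vectors or matrices are entrywise. The set $\mathcal Q$ is a product of polytopes $\mathcal Q^g$, one per Vectoring group $g$, where an uncoupled user counts as a group. We write $g(i)$ for the group of variable $i$.

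## III. Autonomous Spectrum Balancing Algorithm

With the measured noise held fixed, the gradient of the negative data rates has the entries $F_i(p):=-w_i/x_i(p)$. A *solution* is a point $p^*\in\mathcal Q$ with

$$(p-p^*)^TF(p^*)\ge0\quad\text{for all }p\in\mathcal Q. \tag{4}$$

These are the symmetric solutions of the VI in the virtual network of [1], which we will not need. Let $\Pi_{\mathcal Q}$ be the Euclidean projection. For every $\tau>0$ the solutions are the fixed points of $p\mapsto\Pi_{\mathcal Q}(p-\tau F(p))$, so one exists by Brouwer's theorem.

**Algorithm 1** (from [1]). Start at $p_0\in\mathcal Q$ and, with step-sizes $\tau_l>0$, iterate

$$p_{l+1}=\Pi_{\mathcal Q}\big(p_l-\tau_lF(p_l)\big). \tag{5}$$

Each group can carry out its part of (5) alone. In [1] the step-sizes are diminishing and non-summable, and the hypothesis of the main theorem reads

$$\sum_jG_{ij}<1\quad\text{for all }i. \tag{6}$$

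## IV. Convergence Analysis

We proceed by a) showing that (6) is insufficient, b) proving a growth inequality around one solution, which yields uniqueness and convergence, c) bounding the water levels in terms of the problem data, and d) deriving a row-sum threshold from a different Lyapunov function.

### A. Failure of the Row-Sum Condition

*Proposition 1:* Let $0<\gamma<1/2$. Consider two lines on one carrier with $w_1=w_2$, all masks and ATP limits equal to one, and

$$B_c=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix},\qquad G=\begin{pmatrix}0&2\gamma\\0&0\end{pmatrix},\qquad \sigma=\begin{pmatrix}1\\2/\gamma\end{pmatrix}.$$

Then (6) holds, but $(1-\gamma t,\,t)$ is a solution for every $t\in[0,1/(1+\gamma)]$.

*Proof:* These points are feasible and meet the mask of line 1 with equality. At each of them $x_1=2+\gamma t$ and $x_2=x_1/\gamma$. Hence $-F$ is a positive multiple of the outer normal $(1,\gamma)$ of that mask, which gives (4). ■

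Algorithm 1 stays at each of these points, so Proposition 4 and Theorem 1 of [1] do not hold as stated. The proof there applies Gerschgorin's theorem to a nonsymmetric Jacobian. This locates its eigenvalues but does not make its symmetric part positive definite. As $\gamma$ is arbitrary, no positive constant on the right of (6) works for all precoders.

### B. Water Levels and a Growth Inequality

*Definition 1:* A positive vector $\mu$ is a *level vector* of a solution $p^*$ if

- a) $\mu_i\le x_i(p^*)$ for all $i$, with equality when $p_i^*>0$, and
- b) $\sum_i(w_i/\mu_i)(p_i-p_i^*)\le0$ for all $p\in\mathcal Q$.

*Observation 1:* By (4), $\mu=x(p^*)$ is a level vector. Moreover, linear programming duality applied to (4) gives $\lambda\ge0$ with $\lambda^T(q-Bp^*)=0$ such that $y:=B^T\lambda$ satisfies $y_i\ge w_i/x_i(p^*)$, with equality when $p_i^*>0$. Hence $\mu_i=w_i/y_i$ is also a level vector. For an uncoupled user with inactive masks, it is the usual water level.

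Fix a level vector and arbitrary group weights $\omega_g>0$. The weights serve only the analysis. Put $v_i:=\omega_{g(i)}w_i$ and $\|z\|_v^2:=\sum_iv_iz_i^2$, and define

$$M_{ij}:=G_{ij}\frac{\mu_j}{\mu_i},\qquad \alpha:=\max_i\sum_jM_{ij},\qquad \beta:=\max_j\sum_i\frac{v_i}{v_j}M_{ij}. \tag{7}$$

Let $\rho$ be the operator norm of $M$ with respect to $\|\cdot\|_v$. Summing the Cauchy–Schwarz bound $(Mz)_i^2\le\alpha\sum_jM_{ij}z_j^2$ with weights $v_i$ gives $\rho^2\le\alpha\beta$. Our two alternative conditions are

$$\alpha<9/10\quad\text{and}\quad\beta<9/10, \tag{C1}$$

$$\beta\le1\quad\text{and}\quad\rho^2<1/2. \tag{C2}$$

Their constants come from the following scalar estimate.

*Proposition 2:* Let $h(s,t):=\big(1-\sqrt{(1-s)(1-t)}\big)^2$. Then $h\le s^2+t^2$ on $[0,1]^2$, and $h\le\frac{50}{81}(s^2+t^2)$ on $[0,9/10]^2$.

*Proof:* The first bound follows from $\sqrt{(1-s)(1-t)}\ge1-\max(s,t)$. For the second we show that

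$$\psi(s,t):=\tfrac{10}{9}\sqrt{(s^2+t^2)/2}+\sqrt{(1-s)(1-t)}\ge1.$$

Along each ray from the origin the first term is linear and the second is concave, and $\psi(0,0)=1$. By symmetry it suffices to check $s=0.9$ and $t=0.9z$ for $z\in[0,1]$, where

$$\psi=\sqrt{(1+z^2)/2}+\sqrt{0.1-0.09z}.$$

By Cauchy–Schwarz the first term is at least $(4+z)/\sqrt{34}$ and at least $(2+z)/\sqrt{10}$. Use the former bound on $[0,1/2]$ and the latter on $[1/2,1]$. The two resulting lower bounds on $\psi$ are concave. Their endpoint values exceed $1.002$, $1.006$ and $1.025$, $1.048$, respectively. ■

Write $\langle z,z'\rangle_\omega:=\sum_i\omega_{g(i)}z_iz_i'$, with norm $\|\cdot\|_\omega$. The next inequality is a weighted form of strong variational stability in the sense of [10].

*Proposition 3:* Under (C1) or (C2) there is $\kappa>0$ such that

$$\langle F(p),p-p^*\rangle_\omega\ge\kappa\|p-p^*\|_\omega^2\quad\text{for all }p\in\mathcal Q. \tag{8}$$

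*Proof:* Put $d_i:=(p_i-p_i^*)/\mu_i$ and $\xi_i:=x_i(p)/\mu_i>0$. Write $d=a-b$ with $a_i=\max(d_i,0)$ and $b_i=\max(-d_i,0)$. By (1) and Definition 1a),

$$\xi_i\ge1+d_i+(Md)_i,\qquad \xi_i\ge a_i. \tag{9}$$

If $b_i>0$, then $p_i^*>0$, so $\mu_i=x_i(p^*)\ge p_i^*$. In that case the first relation in (9) is an equality and $b_i\le1$.

Since $\mathcal Q$ is a product, Definition 1b) holds for each group separately. Thus $\sum_iv_id_i\le0$, and

$$\langle F(p),p-p^*\rangle_\omega=-\sum_i\frac{v_id_i}{\xi_i}\ \ge\ S:=\sum_iv_id_i\Big(1-\frac1{\xi_i}\Big). \tag{10}$$

Define $s:=Mb$ and $t_j:=v_j^{-1}\sum_iv_ib_iM_{ij}$. The vector $t$ is the image of $b$ under the adjoint of $M$. Therefore

$$0\le s_i\le\alpha,\qquad 0\le t_i\le\beta\le1,\qquad \|s\|_v,\ \|t\|_v\le\rho\|b\|_v. \tag{11}$$

For $b_i>0$, the inequality $1/\xi_i-1\ge1-\xi_i$ and equality in (9) give

$$d_i(1-1/\xi_i)\ge b_i(1-\xi_i)\ge b_i^2-b_i(Ma)_i.$$

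Because $\sum_iv_ib_i(Ma)_i=\sum_iv_ia_it_i$, we obtain

$$S\ge\|b\|_v^2+\sum_{i:\,a_i>0}v_iT_i,\qquad T_i:=a_i\Big(1-t_i-\frac1{\xi_i}\Big). \tag{12}$$

We bound $T_i$ in two ways. First, let $m_i:=1-\min(s_i,1)$. For $a_i>0$, (9) gives $\xi_i\ge a_i+m_i$. By the arithmetic-geometric mean inequality,

$$\begin{aligned}T_i&\ge(1-t_i)(a_i+m_i)+\frac{m_i}{a_i+m_i}-(1-t_i)m_i-1\\ &\ge2\sqrt{(1-t_i)m_i}-(1-t_i)m_i-1=-h\big(\min(s_i,1),t_i\big).\end{aligned}$$

Proposition 2, (11), and (12) now yield

$$S\ge c_1\|b\|_v^2, \tag{13}$$

where $c_1=1-\frac{100}{81}\rho^2>0$ under (C1), and $c_1=1-2\rho^2>0$ under (C2).

Second, by compactness there are constants with $0<\underline\xi\le\xi_i\le\bar\xi$ for all $i$ and all $p\in\mathcal Q$. For $a_i>0$ we have $\xi_i-1\ge a_i-s_i$, and hence $T_i\ge a_i^2/\bar\xi-a_i(s_i/\underline\xi+t_i)$. With $c_2:=\rho(1+1/\underline\xi)$ it follows that

$$S\ge\frac{\|a\|_v^2}{\bar\xi}-c_2\|a\|_v\|b\|_v\ge\frac{\|a\|_v^2}{2\bar\xi}-\frac{c_2^2\bar\xi}{2}\|b\|_v^2. \tag{14}$$

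Adding a sufficiently large multiple of (13) to (14) gives $S\ge c_3\|d\|_v^2$, with $c_3>0$ independent of $p$. Together with (10), this proves (8) for $\kappa=c_3\min_iw_i/\mu_i^2$. ■

The map $F$ is smooth on the compact convex set $\mathcal Q$. Let $L$ be a Lipschitz constant for it in the norm $\|\cdot\|_\omega$.

*Theorem 1:* Suppose that (C1) or (C2) holds for some solution $p^*$, some level vector of $p^*$, and some group weights. Then $p^*$ is the only solution, and every step of Algorithm 1 with $\tau_l\le\kappa/L^2$ satisfies

$$\|p_{l+1}-p^*\|_\omega^2\le\frac{\|p_l-p^*\|_\omega^2}{1+\kappa\tau_l}. \tag{15}$$

In particular, from every $p_0\in\mathcal Q$:

- a) the iterates converge to $p^*$ for every diminishing, non-summable step-size rule;
- b) the error is $O(e^{-c\sqrt l})$ for some $c>0$ if $\tau_l=\tau_0/\sqrt{l+1}$;
- c) the error decays geometrically for every constant step-size $\tau\le\kappa/L^2$.

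*Proof:* Any solution $p'$ satisfies (4) group by group. Hence $\langle F(p'),p'-p^*\rangle_\omega\le0$, and (8) forces $p'=p^*$.

For (15) we follow the argument for strongly pseudomonotone problems in [11]. By the product structure, $\Pi_{\mathcal Q}$ is also the projection in $\|\cdot\|_\omega$. Put $\Delta_l:=p_l-p^*$ and $e:=p_l-p_{l+1}$, and omit the subscript $\omega$. The projection inequality and (8) at $p_{l+1}$ give

$$\langle e,\Delta_{l+1}\rangle\ge\tau_l\langle F(p_l),\Delta_{l+1}\rangle\ge\tau_l\kappa\|\Delta_{l+1}\|^2-\tau_lL\|e\|\,\|\Delta_{l+1}\|.$$

Consequently,

$$\|\Delta_l\|^2=\|\Delta_{l+1}\|^2+2\langle e,\Delta_{l+1}\rangle+\|e\|^2\ge(1+2\kappa\tau_l-L^2\tau_l^2)\|\Delta_{l+1}\|^2.$$

This implies (15). Claims a)–c) follow by multiplying (15) over all sufficiently large $l$. ■

### C. Conditions on the Problem Data

The first test uses no noise levels, masks, or ATP limits.

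*Corollary 1:* Let $N\ge1$ satisfy $\sum_{j:\,G_{ij}>0}w_j\le Nw_i$ for all $i$. If

$$BG\le\theta B\quad\text{for some }0\le\theta<\frac1{\sqrt{2N}}, \tag{16}$$

then the conclusions of Theorem 1 hold for all $\sigma>0$ and $q>0$.

*Proof:* Take any solution, the level vector $\mu_i=w_i/y_i$ of Observation 1, and unit group weights. Then $y^TG=\lambda^TBG\le\theta y^T$. Since $w_iM_{ij}/w_j=y_iG_{ij}/y_j$, we get $\beta\le\theta<1$. In particular $M_{ij}\le\theta w_j/w_i$, so $\alpha\le N\theta$. Hence $\rho^2\le N\theta^2<1/2$, which is (C2). ■

*Remark 1:* Condition (16) excludes interference between groups. It is suited to imperfect Vectoring as in [7] and [1, Sec. V-B], where interference is co-channel and stays within a group. Suppose each group has at most $N$ lines with a common $r^u$, and let $G_c$ be its block of $G$ on carrier $c$. Then (16) reduces to $B_cG_c\le\theta B_c$ on every carrier, regardless of the number of carriers. For example, if $B_c=I+E_c$ with $E_c\ge0$ and $E_c^2\le B_c$, then $G_c\le\theta E_c/2$ suffices. The residual crosstalk need only be a fraction of the precoder leakage.

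Condition (16) is also preserved when $(G,B)$ is replaced by $(\Lambda^{-1}G\Lambda,B\Lambda)$ for a positive diagonal $\Lambda$. It therefore covers networks whose row sums in (6) are arbitrarily large.

The second test allows any interference pattern. For a variable $i$ on carrier $c$, let $\Omega_i'$ be the sum of $w_j$ over the variables of $g(i)$ on $c$. Let $\Omega_i''$ be the sum over all variables of $g(i)$. Let $\zeta_i'$ and $\zeta_i''$ be the maxima of $B_{ki}/q_k$ over the mask rows and the ATP rows $k$, respectively. Define

$$\pi_i:=\frac{w_i}{\Omega_i'\zeta_i'+\Omega_i''\zeta_i''},\qquad \hat x_j:=\max_{p\in\mathcal Q}x_j(p),\qquad \bar M_{ij}:=\frac{G_{ij}\,\hat x_j}{\max(\sigma_i,\pi_i)}. \tag{17}$$

*Corollary 2:* If (C1) or (C2) holds with $\bar M$ in place of $M$, then the conclusions of Theorem 1 hold.

*Proof:* Take a solution $p^*$ with $\lambda$ and $y$ from Observation 1. We have $y_jp_j^*=w_jp_j^*/x_j(p^*)\le w_j$. For any set $K$ of rows supported on a set $J$ of variables, complementary slackness gives

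$$\sum_{k\in K}\lambda_kq_k=\sum_{j\in J}p_j^*\sum_{k\in K}\lambda_kB_{kj}\le\sum_{j\in J}w_j.$$

Apply this to the mask rows of $g(i)$ on carrier $c$, and to the ATP rows of $g(i)$. It follows that $y_i\le\Omega_i'\zeta_i'+\Omega_i''\zeta_i''$, so $x_i(p^*)\ge w_i/y_i\ge\pi_i$. Also $x_i(p^*)\ge\sigma_i$. The level vector $x(p^*)$ thus gives $0\le M\le\bar M$. Finally, $\alpha$, $\beta$, and $\rho$ are monotone in the entries of a nonnegative matrix. ■

*Remark 2:* In our notation, the test in [8, Prop. 2] is built from the numbers $G_{ij}\hat x_j/\sigma_i$, or upper bounds on them. The entries of $\bar M$ are never larger, and they stay bounded as the noise tends to zero. That test is a positive definiteness condition with constant one, so at low SNR it can hold where ours fails.

### D. A Precoder-Dependent Row-Sum Threshold

Fix a group with $n$ variables. Let $\mathcal N$ consist of the $n$ coordinate vectors and the group's nonzero rows of $B$, scaled to unit Euclidean length. A *flat* is a subspace spanned by a subset of $\mathcal N$, including $\{0\}$. Let $\delta\in(0,1]$ be the smallest distance between a vector of $\mathcal N$ and a flat that does not contain it. Put

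$$R_0:=0,\qquad R_k:=2(2/\delta)^{k-1}\ \ (k\ge1),\qquad \eta_g:=\frac1{R_n}=\frac12\Big(\frac\delta2\Big)^{n-1}. \tag{18}$$

The number $\eta_g$ depends only on the group's precoder gains and carrier sets. Let $P_V^\perp$ be the orthogonal projector onto $V^\perp$. For $\varepsilon>0$ define the convex function

$$W(\Delta):=\max_{V\text{ flat}}\Big(\|P_V^\perp\Delta\|_2^2+\varepsilon^2R_{\dim V}^2\Big). \tag{19}$$

It satisfies $\|\Delta\|_2^2\le W(\Delta)\le\|\Delta\|_2^2+\varepsilon^2R_n^2$. This construction is borrowed from the theory of polyhedral hysteresis operators and Skorokhod maps [12]–[14]; see also the related result [15]. We prove the properties we need.

*Proposition 4:*

- a) If $\Delta'-\Delta$ lies in the span of $\{\nu\in\mathcal N:|\nu^T\Delta'|\le\varepsilon\}$, then $W(\Delta')\le W(\Delta)$.
- b) If $\|\Delta\|_\infty\le\varepsilon$, then $W(\Delta)=\varepsilon^2R_n^2$.
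- c) $W\big(\Pi_{\mathcal Q^g}(z)-\Pi_{\mathcal Q^g}(z')\big)\le W(z-z')$ for all $z,z'$.

*Proof:* We claim that a flat $V$ attaining the maximum in (19) contains every $\nu\in\mathcal N$ with $|\nu^T\Delta|\le\varepsilon$. Let $k=\dim V$. Comparison with the flat $\{0\}$ shows that the component of $\Delta$ in $V$ has norm at most $\varepsilon R_k$. Suppose that $\nu\notin V$, and let $e$ be the unit vector along $P_V^\perp\nu$. Then

$$|e^T\Delta|\le\varepsilon(1+R_k)/\operatorname{dist}(\nu,V).$$

Enlarging $V$ by $\nu$ lowers the first term in (19) by $(e^T\Delta)^2$. This loss is at most $\varepsilon^2$ if $k=0$, and at most $\frac94\varepsilon^2R_k^2/\delta^2$ if $k\ge1$. The second term grows by $4\varepsilon^2$ in the first case, and by at least $3\varepsilon^2R_k^2/\delta^2$ in the second. This contradicts maximality and proves the claim.

For a), a maximizing flat $V$ for $\Delta'$ contains $\Delta'-\Delta$, so $P_V^\perp\Delta'=P_V^\perp\Delta$. For b), a maximizing flat contains all coordinate vectors.

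For c), consider the points that are projected into the relative interior of a given face of $\mathcal Q^g$. They form a convex set. On this set the projection is affine with linear part $P_V^\perp$, where $V$ is spanned by the active normals. The segment from $z'$ to $z$ thus splits into finitely many such pieces. By continuity, the difference of the projections is a convex combination of vectors $P_V^\perp(z-z')$. Each of these has $W$-value at most $W(z-z')$ by a), and convexity of $W$ gives c). ■

We now allow an *asynchronous* version of Algorithm 1. Group $g$ uses its own step-sizes $\tau_l^g\ge0$, where zero means that it skips the update. In iteration $l$ it replaces $x_i(p_l)$ by

$$\tilde x_{l,i}:=\sigma_i+p_{l,i}+\sum_jG_{ij}\,p_{k_{ij}(l),\,j},$$

where $0\le k_{ij}(l)\le l$ and $k_{ij}(l)\to\infty$. Its interference measurements may thus be outdated. Put $\bar\tau:=\min_i\sigma_i^2/w_i$.

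*Theorem 2:* Suppose that

$$\sum_jG_{ij}<\eta_{g(i)}\quad\text{for all }i. \tag{20}$$

Then the solution $p^*$ is unique for all positive $\sigma$, $w$, and $q$. The asynchronous algorithm converges to $p^*$ from every feasible start, provided that each group's step-sizes are non-summable and eventually at most $\bar\tau$. Convergence is geometric if the delays are bounded and each group uses a constant step-size in $(0,\bar\tau]$.

*Proof:* Let $p^*$ be any solution, and put $\Delta_l:=p_l-p^*$ and $E_l:=\sup_{k\ge l}\|\Delta_k\|_\infty$. Choose $\theta\in(0,1)$ with $\sum_jG_{ij}\le\theta\eta_{g(i)}$ for all $i$. Fix $l$ with $E_l>0$. Choose $l'\ge l$ so that, from iteration $l'$ on, all step-sizes are at most $\bar\tau$ and all measurements refer to iterates of index at least $l$.

Fix a group $g$, restrict all vectors to it, and use $W$ with $\varepsilon:=\theta\eta_gE_l$. Thus $\varepsilon R_n=\theta E_l$. For $k\ge l'$ we can write

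$$\tilde x_{k,i}-x_i(p^*)=\Delta_{k,i}+z_i\quad\text{with }\|z\|_\infty\le\varepsilon.$$

Put $\tau:=\tau_k^g$ and $D_i:=w_i/(\tilde x_{k,i}\,x_i(p^*))$. Then $\tau D_i\le1$. As $\mathcal Q$ is bounded, $D_i\ge\underline D$ for a constant $\underline D>0$ independent of $k$ and $l$.

The point $p^*$ is the projection of $p^*-\tau F(p^*)$. The argument of the projection in iteration $k$ differs from the latter point by a vector with entries

$$(1-\tau D_i)\Delta_{k,i}+\tau D_i(-z_i).$$

This vector equals $\tau\underline D(-z)+(1-\tau\underline D)\tilde\Delta$, where each $\tilde\Delta_i$ lies between $\Delta_{k,i}$ and $-z_i$. Hence $\tilde\Delta$ is a convex combination of vectors obtained from $\Delta_k$ by replacing some coordinates with those of $-z$. Proposition 4a) and convexity give $W(\tilde\Delta)\le W(\Delta_k)$. Parts b) and c) then give

$$W(\Delta_{k+1})-\theta^2E_l^2\le(1-\tau_k^g\underline D)\big(W(\Delta_k)-\theta^2E_l^2\big).$$

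Iterating and using the bounds after (19), we obtain within group $g$

$$\|\Delta_k\|_2^2\le E_l^2\Big(\theta^2+n\prod_{m=l'}^{k-1}(1-\tau_m^g\underline D)\Big).$$

The product tends to zero for every group. Hence $E_{l''}\le\frac{1+\theta}2E_l$ for some $l''$, and repeating the argument shows $E_l\to0$. With bounded delays and constant step-sizes, $l''-l$ can be bounded independently of $l$, which gives the geometric rate. Any other solution would generate a constant sequence of iterates under (5), so it equals $p^*$. ■

*Remark 3:* For the precoder of Proposition 1 we have $n=2$ and $\delta=\gamma/\sqrt{1+\gamma^2}$, so $\eta_g>\gamma/5$. Uniqueness fails there at row sum $2\gamma$, so (20) is sharp within a factor of ten for this family. For large groups (18) is very conservative. It then serves to show that a noise-independent threshold exists for every precoder and all interference patterns.

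## V. Analytical Examples

All examples have one group, one carrier, and $w_i=1$. The first two use a revealed-preference construction known from general equilibrium theory, cf. [16]. Let $p,p'\ge0$ be distinct and nonzero, and put $y:=-F(p)$ and $y':=-F(p')$. Suppose that

$$y^T(p'-p)\le0\quad\text{and}\quad y'^T(p-p')\le0. \tag{21}$$

Give line 2 the precoder row $y'^T$ with mask and ATP limit $y'^Tp'$. Give all other lines the row $y^T$ with limits $y^Tp$. Both points are feasible by (21), and both satisfy (4).

### A. The Constant 9/10

Take four lines with $G_{21}=G_{32}=G_{43}=G_{14}=0.93$ and all other gains zero. Let

$$\sigma=(0.7675,\,0.01,\,0.0793,\,0.75),\quad p=(0,\,0.99,\,0,\,0.25),\quad p'=(0.99,\,0,\,0.25,\,0).$$

Then $x(p)=(1,1,1,1)$ and $x(p')=(1.7575,\,0.9307,\,0.3293,\,0.9825)$. We find $y^T(p'-p)=0$ and

$$y'^T(p'-p)=\frac{0.99}{1.7575}-\frac{0.99}{0.9307}+\frac{0.25}{0.3293}-\frac{0.25}{0.9825}>0.004.$$

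So (21) holds and there are two solutions. The level vector $x(p)$ gives $M=G$ and $\alpha=\beta=0.93$. Hence $9/10$ in (C1) cannot be replaced by any number above $0.93$.

### B. The Order $1/\sqrt N$

For an integer $k\ge2$ take $N=2k^2-k+1$ lines: line 1, a set $A$ of $k^2$ lines, and a set $A'$ of $k^2-k$ lines. Let $G_{1j}=3/k$ for $j\in A$, with all other gains zero. Define $d_1=k$, $d_j=-1$ on $A$, and $d_j=1$ on $A'$. Then

$$\textstyle\sum_id_i=0\qquad\text{and}\qquad d^T(I+G)d=-k.$$

For small $t>0$, let $p_i=t\max(-d_i,0)$, $p_i'=t\max(d_i,0)$, and $\sigma=\mathbf 1-(I+G)p>0$. Then $y=\mathbf 1$, so $y^T(p'-p)=0$. Also $y'^T(p'-p)=kt^2+O(t^3)>0$. Thus (21) holds and there are two solutions.

As $t\to0$, all entries of $B_c$ tend to one. Hence $B_cG\le\theta B_c$ holds with $\theta$ arbitrarily close to $3/k\le3\sqrt2/\sqrt N$. The threshold $1/\sqrt{2N}$ in Corollary 1 therefore cannot be replaced by $5/\sqrt N$.

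### C. A Network Without Monotonicity

Take 24 lines with $B_c=I+E$, where $E$ has zero diagonal and off-diagonal entries $10^{-2}$. Let $G=E/10$. Then $B_cG\le0.122\,B_c$ and $0.122<1/\sqrt{48}$. By Corollary 1, the solution is unique and Algorithm 1 converges for all noise levels and power limits.

Now let $p=(P,0,\dots,0)$ be feasible with $P>0$, and put $z=P\,(3,-10^{-3},\dots,-10^{-3})$. As the noise tends to zero,

$$z^T\nabla F(p)\,z=\sum_i\frac{z_i\,((I+G)z)_i}{x_i(p)^2}\ \longrightarrow\ 9-69\cdot10^{-6}+23\,(0.022-2)<-36.$$

For small noise this form is therefore negative at nearby interior points of $\mathcal Q$ as well, so $F$ is not monotone. No test for monotonicity of $F$, however refined, covers this network at high SNR.

## VI. Conclusions

Under Vectoring constraints, no precoder-independent bound on the row sums of the interference gains ensures a unique variational equilibrium. Bounds on the gains rescaled by the water levels of one equilibrium do ensure it, and they give global convergence of the unmodified projected gradient algorithm with a rate. For co-channel residual crosstalk within groups of equal symbol rate, they yield an order-optimal test on the channel and precoder gains alone. For general interference, a positive precoder-dependent row-sum threshold always exists. We have not determined the best constant in (C1), which lies between $0.9$ and $0.93$, or the best threshold in (20) for large groups.
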